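\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Insensitizing by one scalar control, for almost every potential,\\ in a parabolic equation with dynamic boundary conditions}
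\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study insensitizing controls for the heat equation with dynamic boundary conditions, surface diffusion and a bounded time-dependent potential, in a smooth bounded domain of dimension $d\ge2$. The sentinel is made of the $L^2$ norms of the state, of its gradient and of its tangential gradient on arbitrary open sets, not all empty. The control is a single function of time multiplying a fixed profile. This profile is bounded below by a positive constant on some ball, and its support need not meet the observation sets. We prove that for almost every potential, in the sense of prevalence, an exact insensitizing control exists when the unperturbed initial state is zero and the source decays like $\exp(-t^{-\gamma})$ as $t\to0$. Here $\gamma>1$ if the sentinel has a bulk term, and $\gamma>1+2/d$ if it involves only the tangential gradient. For $d=2,3$ and small sources, the result extends to power absorptions of order larger than $2$ (at most $5$ in the bulk if $d=3$). In the linear result one cannot, in general, take every potential or take $\gamma<1$. We also show that one scalar control gives null controllability of the linear equation for almost every potential. The proof compares the rank of a small random perturbation, estimated by Carleman inequalities, with the metric entropy of the set of solutions.
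\end{abstract}

\section{Introduction}

Let $\Omega\subset\RR^d$, $d\ge2$, be a bounded connected open set whose boundary $\Gamma$ is of class $C^\infty$. Fix $T>0$ and write $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. For real potentials $(R,R_\Gamma)\in L^\infty(Q)\times L^\infty(\Sigma)$, consider the system
\begin{align}\label{eq:main}
\begin{cases}
\partial_ty-\Delta y+Ry+g(y)=f+v(t)b&\text{in }Q,\\
\partial_ty_\Gamma+\partial_\nu y-\Delta_\Gamma y_\Gamma+R_\Gamma y_\Gamma+g_\Gamma(y_\Gamma)=f_\Gamma+v(t)b_\Gamma&\text{on }\Sigma,\\
y|_\Gamma=y_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)(\cdot,0)=\tau(\hat y,\hat y_\Gamma)&\text{in }\Omega\times\Gamma.
\end{cases}
\end{align}
The source $(f,f_\Gamma)$ is known, while the small perturbation $\tau(\hat y,\hat y_\Gamma)$ is not. The profile $(b,b_\Gamma)\in L^2(\Omega)\times L^2(\Gamma)$ is fixed, and the control is the \emph{scalar} function $v\in L^2(0,T)$. We treat the \emph{linear case} $g=g_\Gamma=0$ and the \emph{semilinear case} $g(s)=|s|^{p-1}s$, $g_\Gamma(s)=|s|^{q-1}s$.

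To open sets $\cO,\cO'\subseteq\Omega$ and $\cG\subseteq\Gamma$ we associate the sentinel
\begin{equation}\label{eq:Phi}
\Phi(y):=\frac12\int_0^T\Big(\int_\cO|y|^2\,dx+\int_{\cO'}|\nabla y|^2\,dx+\int_\cG|\nabla_\Gamma y_\Gamma|^2\,dS\Big)dt .
\end{equation}

\begin{definition}
A control $v$ insensitizes $\Phi$ if, for every $(\hat y,\hat y_\Gamma)\in L^2(\Omega)\times L^2(\Gamma)$, the solution $y_\tau$ of \eqref{eq:main} satisfies $\frac{d}{d\tau}\Phi(y_\tau)\big|_{\tau=0}=0$.
\end{definition}

This notion is due to J.-L.~Lions \cite{Lions92}. For the heat equation with a control distributed in an open set $\omega$, approximate insensitizing controls were constructed by Bodart and Fabre \cite{BF} and exact ones by de Teresa \cite{dT}. General initial states cannot be insensitized \cite{dT,dTZ}, which is why the unperturbed state in \eqref{eq:main} is zero. Gradient sentinels were studied by Guerrero \cite{Gue}.

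For dynamic boundary conditions, null controllability was proved by Maniar, Meyries and Schnaubelt \cite{MMS}, and $L^2$ sentinels were treated in \cite{ZYG}. Our starting point is the paper of Santos, Carre\~no and Morales \cite{SCM}, who introduced the tangential term in \eqref{eq:Phi}. They take $\cO'=\emptyset$ and $d=2,3$, and obtain distributed insensitizing controls for the semilinear equation when $e^{M/t}(f,f_\Gamma)$ is small. They leave open the sentinel made of the two gradient terms.

These existence results assume that $\omega$ meets the bulk observation set. The intersection makes it possible to express one adjoint variable locally in terms of the other. In particular, the tangential term in \cite{SCM} is absorbed by the bulk term and cannot stand alone. For parabolic equations with disjoint regions, the published results that we know of are approximate ones with time-independent coefficients \cite{MOT,KdT}; see the discussion in \cite{ELP}. Exact results are available for the wave equation under geometric conditions \cite{Ala}.

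A scalar control raises a second difficulty. If the potentials do not depend on time, null controllability by one scalar control forces the eigenvalues $\lambda_j$ to be simple and the family $(e^{-\lambda_jt})$ to have a biorthogonal family in $L^2(0,T)$. Since $\lambda_j\le Cj^{2/d}$, M\"untz's theorem excludes this for $d\ge2$; see \cite{AI}. One can let the actuator move instead \cite{Kha}, or ask only for approximate controllability, which is the usual object of genericity theorems such as \cite{LZ,Bou}.

We show that, among time-dependent potentials, both difficulties occur only on a negligible set.

\subsection{Functional setting}

From now on a pair $(y,y_\Gamma)$ is denoted by $y$, and similarly for $f$, $b$ and $g$. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and scalar product of $\LL:=L^2(\Omega)\times L^2(\Gamma)$. For $k=1,2$ let
\[
\HH^k:=\{y\in H^k(\Omega)\times H^k(\Gamma):\ y|_\Gamma=y_\Gamma\},
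\]
and let $\HH^{-1}$ be the dual of $\HH^1$ with pivot $\LL$. For an interval $I\subseteq(0,T)$ put
\[
\WW(I):=L^2(I;\HH^1)\cap H^1(I;\HH^{-1})\cap C(\overline I;\LL),\qquad
\EE(I):=L^2(I;\HH^2)\cap H^1(I;\LL),
\]
with the sums of the norms. We omit $I$ when it is clear.

Let $A$ be the self-adjoint operator of the form $\int_\Omega|\nabla y|^2+\int_\Gamma|\nabla_\Gamma y_\Gamma|^2$ on $\HH^1$, and set
\[
Ly:=\partial_ty+Ay+(Ry,R_\Gamma y_\Gamma),\qquad L^*y:=-\partial_ty+Ay+(Ry,R_\Gamma y_\Gamma).
\]
The map $\cC y:=(y|_\cO,\nabla y|_{\cO'},\nabla_\Gamma y_\Gamma|_\cG)$ is bounded from $\HH^1$ into a product $Y$ of $L^2$ spaces. Put $\cB:=\cC^*\cC:\HH^1\to\HH^{-1}$, so that $\Phi(y)=\frac12\int_0^T\ip{\cB y}y\,dt$.

We use the notion of ``almost every'' of Hunt, Sauer and Yorke \cite{HSY}.

\begin{definition}
A Borel subset $\cR$ of a Banach or Fr\'echet space $X$ is prevalent if there is a random element $V$ of $X$, with compactly supported law, such that $\PP(R+V\in\cR)=1$ for every $R\in X$. A property holds for almost every $R$ if it holds on a prevalent set.
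\end{definition}

Prevalent sets are dense and are stable under countable intersections. In finite dimension they are the Borel sets of full Lebesgue measure.

\subsection{Main results}

We make the following assumptions. The last one concerns the semilinear case only.
\begin{itemize}
\item[{\bf(H1)}] There is a ball $\omega=B(x_*,4\varrho)\Subset\Omega$ such that $\operatorname{ess\,inf}_\omega b>0$.
\item[{\bf(H2)}] At least one of $\cO,\cO',\cG$ is nonempty. We put $\kappa:=d$ if $\cO\cup\cO'\ne\emptyset$ and $\kappa:=d-1$ otherwise, and we fix
\[
\gamma>\gamma_0:=\frac{d+2}{2\kappa+2-d}=\begin{cases}1&\text{if }\kappa=d,\\1+2/d&\text{if }\kappa=d-1,\end{cases}
\qquad\rho(t):=\exp(t^{-\gamma}).
\]
\item[{\bf(H3)}] $d\in\{2,3\}$ and $2<p,q<\infty$, with $p\le5$ if $d=3$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume {\bf(H1)} and {\bf(H2)}, and fix $R_\Gamma\in L^\infty(\Sigma)$. There is a prevalent set $\cR\subset L^\infty(Q)$ such that the following holds for every $R\in\cR$.
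\begin{itemize}
\item[(a)] In the linear case, for every $f$ with $\rho f\in L^2(0,T;\LL)$ there is a control $v\in L^2(0,T)$ that insensitizes $\Phi$. It satisfies $\|v\|_{L^2(0,T)}\le C\|\rho f\|_{L^2(0,T;\LL)}$, with $C$ independent of $f$.
\item[(b)] In the semilinear case, under {\bf(H3)}, there is $\delta>0$ such that the same is true whenever $\|\rho f\|_{L^2(0,T;\LL)}\le\delta$.
\end{itemize}
The random potential $V$ that proves prevalence can be taken supported in $\overline\omega\times[0,T]$, with values in a compact subset of any given neighbourhood of $0$ in $C^\infty(\overline Q)$. Hence $\cR\cap C^k(\overline Q)$ is prevalent in $C^k(\overline Q)$ for every $0\le k\le\infty$.
\end{theorem}

No relation between $b$ and the observation sets is required. Taking for $b$ the indicator function of a ball, we get in particular a distributed control supported in any prescribed open set. The theorem covers the tangential gradient on a boundary patch alone, and also the sentinel of \cite[Section 6.2]{SCM}.

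Theorem \ref{thm:main} does not contain the theorem of \cite{SCM}, which holds for every potential and with the weight $e^{M/t}$. The set $\cR$ may depend on all the fixed data, and the theorem does not decide whether a given potential, such as $R=0$, belongs to it. Restrictions of this kind are needed. In Section \ref{sec:comments} we show that (a) fails for a certain constant potential in a ball. We also show that (a) fails for every potential if $\gamma<1$ and $b$ vanishes on a ball contained in $\cO$.

The same proof gives a result for a single equation.

\begin{theorem}\label{thm:null}
Assume {\bf(H1)} and fix $R_\Gamma\in L^\infty(\Sigma)$. For almost every $R$ in $L^\infty(Q)$, or in $C^k(\overline Q)$ with $0\le k\le\infty$, the following holds. For each $y^0\in\LL$ there is $v\in L^2(0,T)$ such that the solution of $Ly=vb$, $y(0)=y^0$, satisfies $y(T)=0$.
\end{theorem}

As usual, Theorem \ref{thm:main} reduces to an observability inequality for the adjoint system $L\psi=0$, $L^*\varphi=\cB\psi$. The observation is now the scalar function $\ip{\varphi(t)}b$. We obtain the inequality by counting dimensions on a time interval of length $h$, at an accuracy of about $e^{-\mu}$.

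Because of dissipation, the solutions form a set of effective dimension about $(\mu/h)^{d/2}$. On the other hand, for a fixed solution that is not too small, variations of the potential in $\omega$ move $\varphi|_\omega$ in about $h\mu^{\kappa+1}$ independent directions. When the second number is much larger than the first, a small random potential makes all such solutions visible in $\omega$ at once, with high probability. A second, rapidly oscillating random potential then makes $\varphi|_\omega$ visible in $\ip\varphi b$.

Combining a net with a small ball estimate is a standard device for random matrices \cite{RV} and in prevalent embedding theorems \cite{HK}. Fast oscillations are a familiar way to create control directions; see for instance \cite{AS}. We pass from small errors to an exact result by the iteration of Lebeau and Robbiano \cite{LR}, in the direct form of Miller \cite{Mil}; see also \cite{Mar}. The main new ingredients are the rank estimates of Section \ref{sec:rank}.

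The paper is organized as follows. Section \ref{sec:exist} collects properties of the direct and adjoint systems. Section \ref{sec:carleman} contains the Carleman inequalities, the rank estimates and the estimate on one time interval. Section \ref{sec:null} is devoted to the observability inequality and to the linear coupled system. The main results are proved in Section \ref{sec:proof}, and Section \ref{sec:comments} discusses their limits.

\section{Existence and regularity results}\label{sec:exist}

In this section and the next, all potentials are bounded by a number $K$. The positive constants $c,C$ may depend on $K$, $T$, $b$, the geometry and the fixed exponents. They do not depend on the particular potential, on the time interval or on the parameter $\mu$. The same applies to the meaning of ``$\mu$ large''.

\subsection{Elementary results}

Let $I\subseteq(0,T)$ have left endpoint $s$. The problem $Ly=F$, $y(s)=y^0$, has a unique weak solution, and
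\begin{align}
\|y\|_{\WW(I)}&\le C\big(\|y^0\|+\|F\|_{L^2(I;\HH^{-1})}\big),\label{eq:energy}\\
\|y\|_{\EE(I)}&\le C\big(\|y^0\|_{\HH^1}+\|F\|_{L^2(I;\LL)}\big).\label{eq:maxreg}
\end{align}
The first estimate is the usual variational one. The second uses $D(A)=\HH^2$; see \cite{MMS}. We write $y(t)=U(t,s)y^0$ when $F=0$, and $y=SF$ when $y^0=0$. The adjoint $S^*$ solves $L^*z=F$ with $z=0$ at the right endpoint of $I$. By reversal of time, every statement about $L$ has a counterpart for $L^*$.

We also need interior regularity \cite{LSU}. Let $Z_r(x,t):=B(x,r)\times(t-r^2,t]$. If $\partial_ty-\Delta y+Ry=F_0+\operatorname{div}F_1$ in $Z_1$, then
\begin{equation}\label{eq:interior}
\|y\|_{C^{1/4}(Z_{1/2})}\le C\big(\|y\|_{L^2(Z_1)}+\|F_0\|_{L^\infty(Z_1)}+\|F_1\|_{L^\infty(Z_1)}\big).
\end{equation}
If $F_1=0$, the right-hand side also bounds $\|\nabla y\|_{L^\infty(Z_{1/2})}$. We use these estimates after parabolic rescaling.

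The next lemma is the classical volume contraction estimate \cite[Chapter V]{Tem}. We denote by $\sigma_1\ge\sigma_2\ge\cdots$ the singular values of a compact operator.

\begin{lemma}\label{lem:entropy}
Let $0\le s<s+h\le T$. Then $\sigma_j(U(s+h,s))\le C\exp(-chj^{2/d})$. For $0<\eps<1/2$, the image of the unit ball of $\LL$ under $U(s+h,s)$, or under its adjoint, can be covered by at most $\eps^{-C(h^{-1}|\log\eps|)^{d/2}}$ balls of radius $\eps$.
\end{lemma}

\begin{proof}
Since $\HH^1\subset H^1(\Omega)\times H^1(\Gamma)$, the min-max principle and Weyl's law on $\Omega$ and on $\Gamma$ show that the eigenvalues of $A$ satisfy $\lambda_i\ge ci^{2/d}-C$. Let $G(t)$ be the Gram determinant of $j$ solutions of $Ly=0$. As long as $G>0$, the number $-G'/(2G)$ is the trace of the form of $A+(R,R_\Gamma)$ on their span. This trace is at least $\lambda_1+\dots+\lambda_j-jK$. Hence
\[
\sigma_j^{\,j}\le\sigma_1\cdots\sigma_j\le\exp(-chj^{1+2/d}+Cj),
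\]
which is the first claim. It follows that the image of the unit ball lies within $\eps/2$ of a ball of radius $C$ in a subspace of dimension at most $C(h^{-1}|\log\eps|)^{d/2}$. Comparison of volumes gives the second claim.
\end{proof}

The size of the observation sets enters the proof of Theorem \ref{thm:main} only through the following lemma.

\begin{lemma}\label{lem:X}
For $\mu$ large there is a subspace $X_\mu\subset\LL$ of finite dimension at least $c\mu^\kappa$, with orthogonal projection $\Pi_\mu$, such that
\begin{gather}
\|\Pi_\mu y\|\le C\|\cC y\|_Y\qquad(y\in\HH^1),\label{eq:X1}\\
\min\{\|U(t,s)u\|,\|U(t,s)^*u\|\}\ge ce^{-C\mu^2(t-s)}\|u\|\qquad(u\in X_\mu,\ 0\le s\le t\le T).\label{eq:X2}
\end{gather}
\end{lemma}

\begin{proof}
Among $\cO,\cO',\cG$ choose a nonempty set of dimension $\kappa$. Let $\cC_1$ be the corresponding component of $\cC$, and let $j\in\{0,1\}$ be its order. In a fixed compact part of this set, choose at least $c\mu^\kappa$ points $x_i$ with mutual distances larger than $2/\mu$. Fix a nonzero radial $w_0\in C_c^\infty(B(0,1))$. Let $w$ range over the span of the functions $w_0(\mu(\cdot-x_i))$, restricted to $\overline\Omega$. Then $u:=\cC_1^*\cC_1w$ equals $(w,0)$, $(-\Delta w,0)$ or $(0,-\Delta_\Gamma w)$. We let $X_\mu$ be the space of these $u$.

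The supports are disjoint, so for $\|w\|=1$ scaling gives
\[
\|w\|_{\HH^1}\le C\mu,\qquad c\mu^{2j}\le\|\cC_1w\|^2=\ip uw\le\|u\|\le C\mu^{2j}.
\]
In the boundary case we use here that $\mu(\Gamma-x_i)$ is close to a hyperplane in the unit ball. Thus $w\mapsto u$ is injective. Moreover $|\ip uy|\le\|\cC_1w\|\,\|\cC_1y\|\le C\|u\|\,\|\cC y\|_Y$, which proves \eqref{eq:X1}.

Now let $y(t):=U(t,s)u/\|u\|$. We have $\ip{y(s)}w\ge c$, and \eqref{eq:energy} gives $|\ip{y(t)-y(s)}w|\le C\mu\sqrt{t-s}$. Hence $\|y(t)\|\ge c/2$ for $t-s\le c'\mu^{-2}$. To treat later times, use \eqref{eq:energy} to choose $s'$ in this interval with $\|y(s')\|_{\HH^1}\le C\mu$. We then argue as in \cite{AN}. After $s'$, and as long as $y\ne0$, the quotient $N:=\ip{Ay}y/\|y\|^2$ satisfies
\[
N'\|y\|^2\le-2\|(A-N)y\|^2+2K\|(A-N)y\|\,\|y\|\le\tfrac12K^2\|y\|^2 .
\]
So $N\le C\mu^2$ and $(\log\|y\|)'\ge-N-K\ge-C\mu^2$. This proves \eqref{eq:X2} for $U$, and reversal of time gives it for $U^*$.
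\end{proof}

\subsection{The linear coupled system}

For $F^0,F^1\in L^2(0,T;\HH^{-1})$ consider
\begin{equation}\label{eq:linear}
Ly=F^0+vb,\quad y(0)=0,\qquad L^*z=F^1+\cB y,\quad z(T)=0 .
\end{equation}
The adjoint system is
\begin{equation}\label{eq:adjoint}
L\psi=0,\qquad L^*\varphi=\cB\psi .
\end{equation}
Both have a cascade structure, so they are well posed in $\WW\times\WW$ by \eqref{eq:energy}. If $\varphi(T)=0$, integration by parts and \eqref{eq:energy} give
\begin{gather}
\ip{z(0)}{\psi(0)}=\int_0^T\big(\ip{F^0}\varphi+\ip{F^1}\psi+v\ip\varphi b\big)dt,\label{eq:duality}\\
\ip{\varphi(t)}{\psi(t)}=\int_t^T\|\cC\psi\|_Y^2\,ds,\qquad\|\psi\|_{\WW(t,T)}+\|\varphi\|_{\WW(t,T)}\le C\|\psi(t)\|.\label{eq:positive}
\end{gather}

\subsection{The nonlinear coupled system}

Under {\bf(H3)} we have the continuous embeddings
\begin{equation}\label{eq:embed}
\EE\subset C([0,T];\HH^1),\qquad\EE\subset L^{2p}(Q)\times L^{2q}(\Sigma),\qquad\HH^1\subset L^{p+1}(\Omega)\times L^{q+1}(\Gamma).
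\end{equation}
By monotonicity \cite[Chapter 2]{Lions69}, the semilinear problem \eqref{eq:main} has a unique solution $y_\tau$ in $L^2(0,T;\HH^1)\cap(L^{p+1}(Q)\times L^{q+1}(\Sigma))$. It is bounded in this space for $|\tau|\le1$. The following reduction goes back to \cite{Lions92,BF}.

\begin{proposition}\label{prop:reduction}
Consider the linear case, or the semilinear case under {\bf(H3)}. Let $(y,z)\in\EE\times\WW$ solve
\begin{equation}\label{eq:optimality}
Ly+g(y)=f+vb,\quad y(0)=0,\qquad L^*z+g'(y)z=\cB y,\quad z(T)=0 .
\end{equation}
Then $\frac d{d\tau}\Phi(y_\tau)|_{\tau=0}=\ip{z(0)}{\hat y}$. Thus $v$ insensitizes $\Phi$ if and only if $z(0)=0$.
\end{proposition}

\begin{proof}
The quotient $w_\tau:=(y_\tau-y)/\tau$ solves $Lw_\tau+c_\tau w_\tau=0$, $w_\tau(0)=\hat y$, where $c_\tau:=\int_0^1g'(y+s\tau w_\tau)\,ds\ge0$. The energy identity bounds $w_\tau$ in $L^2(0,T;\HH^1)$ and $c_\tau^{1/2}w_\tau$ in $L^2(0,T;\LL)$. In particular $y_\tau\to y$ in $L^2$. Together with the bound in $L^{p+1}\times L^{q+1}$, this gives $c_\tau^{1/2}\to g'(y)^{1/2}$ in $L^2$.

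Let $w$ be a weak limit point of $w_\tau$ as $\tau\to0$. Along the corresponding sequence, $c_\tau^{1/2}w_\tau\rightharpoonup g'(y)^{1/2}w$ in $L^2$, and so $c_\tau w_\tau\rightharpoonup g'(y)w$ in $L^1$. By \eqref{eq:embed}, $g'(y)w\in L^2(0,T;\HH^{-1})$. Hence $w\in\WW$, $Lw+g'(y)w=0$ and $w(0)=\hat y$. Along the same sequence,
\[
\frac{\Phi(y_\tau)-\Phi(y)}\tau=\int_0^T\ip{\cB y}{w_\tau}\,dt+\tau\Phi(w_\tau)\longrightarrow\int_0^T\ip{\cB y}w\,dt=\ip{z(0)}{\hat y}.
\]
The limit does not depend on the sequence.
\end{proof}

\section{Carleman inequalities and estimates for the adjoint system}\label{sec:carleman}

\subsection{Two known estimates}

The first estimate is the standard consequence of the global Carleman inequality of \cite{MMS}. We use the version in \cite[Lemma 3.2]{BCMO}, where the dependence of the large parameter on the length of the time interval is explicit.

\begin{proposition}\label{prop:classical}
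Let $D\Subset\Omega$ be a ball. If $Ly=0$ on $(s,s+h)\subseteq(0,T)$, then
\[
\|y(s+h)\|\le e^{C/h}\|y\|_{L^2(D\times(s,s+h))},\qquad C=C(\Omega,D,T,K).
\]
\end{proposition}

The second is the $L^2$ case of an inequality of Escauriaza \cite{Esc}. We recall its proof.

\begin{proposition}\label{prop:Esc}
Let $a\in\frac{d+3}4+\frac12\mathbb N$ and $\varpi(x,t):=t^{-2a}e^{-|x|^2/4t}$. Then every $w\in C_c^\infty(\RR^d\times(0,\infty))$ satisfies
\[
\iint w^2\varpi\,dx\,dt\le16\iint t^2|(\partial_t+\Delta)w|^2\varpi\,dx\,dt .
\]
\end{proposition}

\begin{proof}
Put $\alpha:=a-\frac{d+2}4$, $t=e^s$, $x=2\sqrt t\,x'$ and $w=e^{\alpha s}\tilde w(x',s)$. Up to the same factor, the two integrals are the squared norms of $\tilde w$ and $(\partial_s+\alpha-\mathcal H)\tilde w$ in $L^2(e^{-|x'|^2}dx'\,ds)$, where $\mathcal H:=-\frac14\Delta+\frac12x'\cdot\nabla$. The operator $\mathcal H$ is self-adjoint with spectrum $\frac12\mathbb N$, and it commutes with the skew-adjoint operator $\partial_s$. It remains to note that $\operatorname{dist}(\alpha,\frac12\mathbb N)=\frac14$.
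\end{proof}

\subsection{The product of a forward and a backward solution}

A variation of the potential acts through products of solutions. We must therefore find a point where two solutions are both not too small.

\begin{lemma}\label{lem:product}
Fix $M\ge1$ and let $\mu$ be large. Let $J\subset(0,T)$ be an interval of length $1/\mu$. Suppose that $L\psi=0$ and $L^*\phi=0$ on $J$, and that $\|\psi(t)\|$ and $\|\phi(t)\|$ lie in $[e^{-M\mu},M]$ for all $t\in J$. Then there is a point $(x,t)\in B(x_*,\varrho)\times J$ with $\operatorname{dist}(t,\partial J)\ge1/(4\mu)$ and
\[
|\psi(x,t)\phi(x,t)|\ge e^{-C\mu\log\mu}.
\]
The constants may depend on $M$.
\end{lemma}

\begin{proof}
Let $J^\circ$ be the set of points of $J$ at distance at least $1/(8\mu)$ from $\partial J$. By \eqref{eq:interior},
\begin{equation}\label{eq:holder}
\|\psi\|_{C^{1/4}(\omega\times J^\circ)}+\|\phi\|_{C^{1/4}(\omega\times J^\circ)}\le\mu^C .
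\end{equation}
Put $D:=B(x_*,\varrho/16)$. The proof has three steps.

\smallskip\noindent$\bullet$ \textit{Step 1: A short interval on which $\phi$ is not small.}
Let $J_0$ be the middle third of $J$. Proposition \ref{prop:classical} gives $\|\phi\|_{L^2(D\times J_0)}\ge e^{-C_1\mu}$. Fix $C_2\ge2\varrho^2$ with $C_2\log2\ge2C_1+3$. Choose $a\in[C_2\mu,C_2\mu+1]$ as in Proposition \ref{prop:Esc}, and put $\eta:=\varrho^2/(64a)$. Then $9\eta\le1/(12\mu)$. A bounded number of subintervals of length $\eta$ cover $J_0$. So one of them, $(s,s+\eta)$, satisfies
\begin{equation}\label{eq:philarge}
\|\phi\|_{L^2(D\times(s,s+\eta))}\ge e^{-(C_1+1)\mu}.
\end{equation}
All the times used below lie in $(s-2\eta,s+8\eta)$, hence at distance at least $1/(4\mu)$ from $\partial J$.

\smallskip\noindent$\bullet$ \textit{Step 2: A cylinder of polynomial size on which $\psi$ is not small.}
By Proposition \ref{prop:classical} there is $P_0\in D\times(s-\frac32\eta,s-\eta)$ with $|\psi(P_0)|\ge e^{-C\mu}$. Let $r:=\mu^{-3/2}$. If $Z_r(P_j)$ contains a point where $|\psi|>2|\psi(P_j)|$, call it $P_{j+1}$. In $O(\mu)$ steps the points move by $O(\mu^{-1/2})$ in space and by $O(\mu^{-2})$ in time. By \eqref{eq:holder}, the process therefore stops after $O(\mu)$ steps.

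At the last point $P$ we have $|\psi|\le2|\psi(P)|$ on $Z_r(P)$. The rescaled estimate \eqref{eq:interior} then gives $|\psi|\ge\frac12|\psi(P)|$ on $Z_{cr}(P)$. Put $\eps:=\mu^{-6}$ and write $P=(\bar x,\bar t+2\eps)$. For $\mu$ large,
\begin{equation}\label{eq:psilarge}
|\bar x-x_*|<\frac\varrho8,\qquad s-2\eta<\bar t<s-\eta,\qquad|\psi|\ge e^{-C\mu}\ \text{ on }B(\bar x,\mu^{-2})\times(\bar t,\bar t+2\eps).
\end{equation}

\smallskip\noindent$\bullet$ \textit{Step 3: A lower bound for $\phi$ on this cylinder.}
Translate $(\bar x,\bar t)$ to the origin. Let $\chi\in C_c^\infty(B(0,2\varrho))$ equal $1$ on $B(0,\varrho)$. Let $\zeta\in C_c^\infty(\eps,9\eta)$ equal $1$ on $(2\eps,8\eta)$, with $0\le\zeta\le1$ and $t|\zeta'|\le C$. By density, Proposition \ref{prop:Esc} applies to $w:=\chi\zeta\phi$, and
\[
(\partial_t+\Delta)w=Rw+\chi\zeta'\phi+\zeta[\Delta,\chi]\phi .
\]
The term $Rw$ is absorbed because $t\le9\eta$.

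The function $t^{-2a}e^{-\varrho^2/4t}$ increases up to $t=\varrho^2/(8a)=8\eta$. Thus $(8\eta)^{2a}\varpi\le1$ wherever $|x|\ge\varrho$ or $t\ge8\eta$. The set in \eqref{eq:philarge} lies in $\{|x|\le\varrho/4,\ \eta\le t\le3\eta\}$, where $(8\eta)^{2a}\varpi\ge(8/3)^{2a}e^{-a}\ge2^a$. Multiplying the Carleman inequality by $(8\eta)^{2a}\le1$, we obtain
\[
e^\mu\le2^ae^{-2(C_1+1)\mu}\le C\|\phi\|_{L^2(J;\HH^1)}^2+C\eps^{-2a}\int_\eps^{2\eps}\!\!\int_{B(0,2\varrho)}e^{-|x|^2/8\eps}\phi^2\,dx\,dt .
\]
The first term on the right is bounded. In the second, the region $|x|\ge\mu^{-2}$ contributes at most $C\mu^{12a}e^{-\mu^2/8}$, which tends to $0$. Hence $|\phi|\ge\eps^a=\mu^{-6a}$ at some point of $B(0,\mu^{-2})\times(\eps,2\eps)$. With \eqref{eq:psilarge}, this proves the lemma.
\end{proof}

\subsection{Two rank estimates}\label{sec:rank}

Fix $\beta$ with $1/\gamma<\beta<1/\gamma_0$; note that $\beta<1$. In the rest of this section $\mu$ is large and
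\begin{equation}\label{eq:window}
t_j:=t_0+jh,\qquad I:=(t_0,t_3)\subseteq(0,T),\qquad I':=(t_1,t_2),\qquad h\ge\mu^{-\beta}.
\end{equation}
The operators $S$ and $S^*$ refer to $I$. With $\Lambda_j=\Lambda_j(\mu):=\mu(\log\mu)^j$, we define meshes, amplitudes and thresholds by
\begin{gather*}
r_1:=e^{-\Lambda_2},\qquad\eps_1:=e^{-\Lambda_3},\qquad r_2:=e^{-\Lambda_4},\qquad\eps_2:=e^{-\Lambda_5},\\
\delta_0:=e^{-\mu},\qquad\delta_1:=\eps_1^2,\qquad\delta_2:=\eps_2^2 .
\end{gather*}
In the list $e^{-\Lambda_1},r_1,\eps_1,r_2,\eps_2$, each term is smaller than any fixed power of the previous one when $\mu$ is large.

Fix $\theta\in C_c^\infty(0,1)$ with $0\le\theta\le1$ and $\theta\not\equiv0$. For $i=1,2$, tile $\RR^d\times\RR$ by the cells of the grid with mesh $r_i$ in space and $\ell_i:=r_i^{2d+8}$ in time. To the cell with index $\alpha=(\alpha_0,\dots,\alpha_d)\in\mathbb Z^{1+d}$ we attach the bump
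\[
\theta_\alpha(x,t):=\theta(t/\ell_i-\alpha_0)\prod_{j=1}^d\theta(x_j/r_i-\alpha_j).
\]
We keep the cells contained in $\omega\times I'$. Their number $N_i$ is at most $r_i^{-C}$. For $\xi\in\RR^{N_i}$ put $\Theta^i_\xi:=\sum_\alpha\xi_\alpha\theta_\alpha$, so that $\|\Theta^i_\xi\|_{L^\infty}\le\max_\alpha|\xi_\alpha|$.

The first lemma concerns the part of a perturbation that travels from $\omega$ to the observation sets through $\psi$ and returns through $\varphi$. This round trip is the nonnegative operator $S^*\cB S$, so it is enough to estimate one half of it. Positivity of the coupling is also used in the uniqueness argument of \cite{KdT}.

\begin{lemma}\label{lem:rank1}
Let $L\psi=0$ on $I$, with $\|\psi(t_0)\|\le1$ and $\|\psi(t_3)\|\ge\delta_0/2$. Define $\cT_1:\RR^{N_1}\to L^2(\omega\times I')$ by
\[
\cT_1\xi:=\big(S^*\cB S(\Theta^1_\xi\psi)\big)\big|_{\omega\times I'}.
\]
Then $\|\cT_1\xi\|\ge r_1^C|\xi|$ on a subspace of dimension at least $ch\mu^{\kappa+1}$.
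\end{lemma}

\begin{proof}
Let $k:=\lfloor h\mu\rfloor\ge1$, $s_j:=t_1+j/\mu$ and $J_j:=(s_{j-1},s_j)$ for $1\le j\le k$. Put
\[
y_\xi:=S(\Theta^1_\xi\psi),\qquad\mathcal M\xi:=\big(\Pi_\mu y_\xi(s_j)\big)_{1\le j\le k}\in(X_\mu)^k .
\]
By \eqref{eq:energy}, $\|\mathcal M\|\le C\sqrt k\le\mu$.

Let $\mathcal A_j$ be the set of cells contained in $\omega\times J_j$. Let $D_j:\RR^{\mathcal A_j}\to X_\mu$ be the map $\xi\mapsto\Pi_\mu y_\xi(s_j)$. For $u\in X_\mu$ with $\|u\|=1$, and $\phi(t):=U(s_j,t)^*u$, we have
\[
D_j^*u=\Big(\iint\theta_\alpha\psi\phi\,dx\,dt\Big)_{\alpha\in\mathcal A_j}.
\]
By \eqref{eq:energy} and \eqref{eq:X2}, Lemma \ref{lem:product} applies to $\psi$ and $\phi$ on $J_j$. The point that it provides lies in the closure of a cell of $\mathcal A_j$. By \eqref{eq:holder} and the choice of $r_1$, the product $\psi\phi$ has constant sign on that cell and $|\psi\phi|\ge e^{-C\Lambda_1}$ there. Hence $|D_j^*u|\ge\sigma:=r_1^C$.

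Thus $D_j$ maps $F_j:=\operatorname{ran}D_j^*$ bijectively onto $X_\mu$, with all singular values at least $\sigma$. If $\xi\in F_j$, then $y_\xi$ vanishes up to time $s_{j-1}$. So the restriction of $\mathcal M$ to $F_1\oplus\dots\oplus F_k$ is a block triangular matrix of size $m:=k\dim X_\mu$, whose determinant has modulus at least $\sigma^m$. Its singular values are at most $\mu$, and therefore
\[
(\sigma/\mu)^m\le(\sigma_{\lceil m/2\rceil}/\mu)^{m/2}.
\]
Consequently $\|\mathcal M\xi\|\ge\mu^{-1}\sigma^2|\xi|$ on a subspace of dimension $\lceil m/2\rceil\ge ch\mu^{\kappa+1}$.

It remains to compare $\mathcal M$ with $\cT_1$. Since $y_\xi(t_0)=0$, estimates \eqref{eq:X1} and \eqref{eq:maxreg} give
\[
\|\mathcal M\xi\|^2\le2k\,\|\Pi_\mu y_\xi\|_{L^2(I;\LL)}\|\partial_ty_\xi\|_{L^2(I;\LL)}\le C\mu\,\|\cC y_\xi\|_{L^2(I;Y)}|\xi| .
\]
Finally,
\[
\|\cC y_\xi\|^2_{L^2(I;Y)}=\int_I\ip{S^*\cB y_\xi}{\Theta^1_\xi\psi}\,dt\le C\|\cT_1\xi\|\,|\xi| .
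\]
The last three inequalities prove the lemma.
\end{proof}

The second lemma concerns the passage from $\varphi|_\omega$ to the scalar observation.

\begin{lemma}\label{lem:rank2}
Let $(\psi,\varphi)$ solve \eqref{eq:adjoint} on $I$, with $\|\psi(t_0)\|+\|\varphi(t_3)\|\le1$ and $\|\varphi\|_{L^2(\omega\times I')}\ge\delta_1/2$. Define $\cT_2:\RR^{N_2}\to L^2(I')$ by
\[
\cT_2\xi:=\big\langle S^*(\Theta^2_\xi\varphi)+S^*\cB S(\Theta^2_\xi\psi),\,b\big\rangle .
\]
Then $\|\cT_2\xi\|\ge r_2^C|\xi|$ on a subspace of dimension $m:=\lceil h\mu^{\kappa+1}\rceil$.
\end{lemma}

\begin{proof}
Write $r=r_2$ and $\ell=\ell_2$. In the bulk, the source in the equation of $\varphi$ is $\one_\cO\psi-\operatorname{div}(\one_{\cO'}\nabla\psi)$. The interior estimates, applied first to $\psi$ and then to $\varphi$, give $\|\varphi\|_{C^{1/4}(\omega\times I')}\le\mu^C$. At some point of $\omega\times I'$ we have $|\varphi|\ge c\delta_1$. At all points of $\omega\times I'$ within distance $\delta_1^5$ of it, $\varphi$ has the same sign and $|\varphi|\ge r$. This region contains the product of a spatial grid cube and an interval $J$ of length $r$. Let $\chi(x)$ be the spatial bump of that cube. By {\bf(H1)}, the function $H(t):=\ip{\chi\varphi(t)}b$ satisfies
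\begin{equation}\label{eq:H}
|H|\ge cr^{d+1}\quad\text{on }J.
\end{equation}

Since $mr\to0$, we can choose in $J$ disjoint intervals $J_1,\dots,J_m$ of length between $r^2$ and $2r^2$, each made of an even number of intervals of the time grid. For $\zeta\in\RR^m$, let $\xi$ take the values $\zeta_j,-\zeta_j,\zeta_j,\dots,-\zeta_j$ on the successive cells over our cube and $J_j$, and the value $0$ on all other cells. These vectors $\xi$ form a space of dimension $m$. Normalize $\max_j|\zeta_j|=1$. Then $|\xi|\le\ell^{-1/2}$ and
\[
\Theta^2_\xi(x,t)=\chi(x)W'(t),\qquad\|W\|_{L^\infty}\le\ell,
\]
where $W$ vanishes outside the intervals $J_j$.

By the product rule,
\[
S(\Theta^2_\xi\psi)=W\chi\psi-S\big(W\,L(\chi\psi)\big),\qquad S^*(\Theta^2_\xi\varphi)=-W\chi\varphi+S^*\big(W\,L^*(\chi\varphi)\big).
\]
Multiplication by $\chi$ has norm at most $C/r$ on $\HH^{\pm1}$, so $\|\chi\psi\|_\WW+\|\chi\varphi\|_\WW\le C/r$. By \eqref{eq:energy} we get first $\|S(\Theta^2_\xi\psi)\|_{L^2(I;\HH^1)}\le C\ell/r$, and then
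\[
\cT_2\xi=-WH+\ip eb,\qquad\|e\|_\WW\le C\ell/r .
\]

We separate these two terms with the difference operator $D_\ell w:=w(\cdot+\ell)-w$. For $w\in\WW(I)$,
\[
\|D_\ell w\|^2_{L^2(t_0,t_3-\ell;\LL)}\le\|D_\ell w\|_{L^2(\HH^1)}\|D_\ell w\|_{L^2(\HH^{-1})}\le2\ell\|w\|_\WW^2 .
\]
We apply this to $e$ and to $\varphi$. Choose $j$ with $|\zeta_j|=1$, and let $\tilde J$ be $J_j$ without its last grid interval. For $t\in\tilde J$, with $u$ the fractional part of $t/\ell$,
\[
|D_\ell W(t)|=\ell\,\Big|\int_0^1\theta-2\int_0^u\theta\Big|,\qquad\text{so that}\qquad\|D_\ell W\|_{L^2(\tilde J)}\ge c\ell r .
\]
Using $D_\ell(WH)=H\,D_\ell W+W(\cdot+\ell)\,D_\ell H$ and \eqref{eq:H}, we conclude that
\[
2\|\cT_2\xi\|\ge\|D_\ell\cT_2\xi\|_{L^2(\tilde J)}\ge c\ell r^{d+2}-C\ell^{3/2}r^{-1}=\ell r^{d+2}(c-Cr).
\]
This proves the lemma.
\end{proof}

\subsection{A new estimate for the adjoint coupled system}

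We need an elementary small ball estimate.

\begin{lemma}\label{lem:ball}
Let $\cT$ be a linear map from $\RR^N$ into a Hilbert space, with $\|\cT\xi\|\ge\sigma|\xi|$ on a subspace of dimension $m$. If $\xi$ is uniformly distributed on $[-1,1]^N$, then for every vector $w$ and every $\eta>0$,
\[
\PP(\|\cT\xi-w\|\le\eta)\le(\eta\sqrt N/\sigma)^m .
\]
\end{lemma}

\begin{proof}
We have $\sigma_m(\cT)\ge\sigma$. After projecting on the first $m$ left singular vectors, we may assume that $\cT$ is an $m\times N$ matrix with $\det\cT\cT^*\ge\sigma^{2m}$. By the Cauchy--Binet formula, some $m\times m$ minor has modulus at least $(\sigma/\sqrt N)^m$. Fix the other $N-m$ coordinates of $\xi$. The admissible values of the remaining ones then form a set of volume at most $(2\eta\sqrt N/\sigma)^m$, inside a cube of volume $2^m$.
\end{proof}

Let $\xi^1$ and $\xi^2$ be independent and uniformly distributed on $[-1,1]^{N_1}$ and $[-1,1]^{N_2}$. Put
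\[
V_{I,\mu}:=\eps_1\Theta^1_{\xi^1}+\eps_2\Theta^2_{\xi^2}.
\]

\begin{theorem}\label{thm:window}
Assume {\bf(H1)}, {\bf(H2)} and \eqref{eq:window}, with $\mu$ large. With probability at least $1-2e^{-\mu}$, every solution of \eqref{eq:adjoint} on $I$ with bulk potential $R+V_{I,\mu}$ satisfies
\begin{equation}\label{eq:key}
\|\psi(t_3)\|+\|\varphi\|_{L^2(\omega\times I')}\le e^{3\Lambda_5(\mu)}\|\ip\varphi b\|_{L^2(I')}+2e^{-\mu}\big(\|\psi(t_0)\|+\|\varphi(t_3)\|\big).
\end{equation}
\end{theorem}

\begin{proof}
Solutions are parametrized by $u=(\psi(t_0),\varphi(t_3))$. Let $\mathcal U$ be the set of data with $\|\psi(t_0)\|+\|\varphi(t_3)\|\le1$. Consider the seminorms
\[
\cJ_0(u):=\|\psi(t_3)\|,\qquad\cJ_1(u):=\|\varphi\|_{L^2(\omega\times I')},\qquad\cJ_2(u):=\|\ip\varphi b\|_{L^2(I')},
\]
which depend continuously on the potential. For $i=1,2$, call a potential \emph{$i$-bad} if some $u\in\mathcal U$ has $\cJ_{i-1}(u)>\delta_{i-1}$ and $\cJ_i(u)<2\delta_i$. This is an open condition. We claim that, for every fixed bounded $R$,
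\begin{equation}\label{eq:claim}
\PP\big(R+\eps_i\Theta^i_{\xi^i}\text{ is $i$-bad}\big)\le e^{-\mu}.
\end{equation}
To prove this, write $\eps=\eps_i$, $\xi=\xi^i$ and $V=\eps\Theta^i_\xi$. We denote by $(\psi,\varphi)$ and $(\psi_V,\varphi_V)$ the solutions with the same data and potentials $R$ and $R+V$. The corresponding seminorms are $\cJ_j$ and $\cJ_j^V$. We have
\begin{equation}\label{eq:perturb}
\psi_V-\psi=-S(V\psi_V),\qquad\varphi_V-\varphi=-S^*\cB S(V\psi_V)-S^*(V\varphi_V).
\end{equation}
In particular, both differences are $O(\eps)$ in $\WW$, uniformly on $\mathcal U$.

\smallskip\noindent$\bullet$ \textit{Step 1: Reduction to a finite set.}
The seminorm
\[
|u|_*:=\|U(t_1,t_0)\psi(t_0)\|+\|U(t_3,t_2)^*\varphi(t_3)\|
\]
does not depend on $V$, because $V$ vanishes outside $I'$. By \eqref{eq:energy}, it controls $\psi_V$ in $\WW(t_1,t_3)$, then $\varphi_V(t_2)$, and then $\varphi_V$ in $\WW(I')$. So $\cJ_j^V\le C|\cdot|_*$ for $j=0,1,2$. By Lemma \ref{lem:entropy}, $\mathcal U$ has a deterministic $\eps^2$-net $\mathcal N\subset\mathcal U$ for $|\cdot|_*$, with
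\[
\#\mathcal N\le\eps^{-C(\Lambda_5/h)^{d/2}}.
\]
If $R+V$ is $i$-bad, then some $u\in\mathcal N$ satisfies
\begin{equation}\label{eq:netpoint}
\cJ_{i-1}(u)\ge\delta_{i-1}-C\eps\ge\delta_{i-1}/2\qquad\text{and}\qquad\cJ_i^V(u)\le C\eps^2 .
\end{equation}
The first of these conditions does not involve $\xi$.

\smallskip\noindent$\bullet$ \textit{Step 2: One point of the net.}
Fix $u\in\mathcal N$ with $\cJ_{i-1}(u)\ge\delta_{i-1}/2$. Let $\cT_i$ be the deterministic map associated with $(\psi,\varphi)$ by Lemma \ref{lem:rank1} or Lemma \ref{lem:rank2}. Suppose that $\cJ_i^V(u)\le C\eps^2$.

If $i=1$, then $V\varphi_V=O(\eps^3)$ in $L^2$, since $V$ is supported in $\omega\times I'$. So \eqref{eq:perturb} gives
\[
\|\varphi-\eps\cT_1\xi\|_{L^2(\omega\times I')}\le C\eps^2 .
\]
If $i=2$, then \eqref{eq:perturb} gives directly
\[
\|\ip\varphi b-\eps\cT_2\xi\|_{L^2(I')}\le C\eps^2 .
\]
In both cases, Lemma \ref{lem:ball} bounds the probability of this event by $(\eps r_i^{-C})^m\le\eps^{m/2}$, where $m:=\lceil ch\mu^{\kappa+1}\rceil$.

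\smallskip\noindent$\bullet$ \textit{Step 3: Conclusion.}
Since $h\ge\mu^{-\beta}$ and $\beta<1/\gamma_0$,
\[
\frac{(\Lambda_5/h)^{d/2}}m\le C(\log\mu)^{5d/2}\,\mu^{\frac{d+2}2(\beta-1/\gamma_0)}\longrightarrow0 .
\]
So the probability that \eqref{eq:netpoint} holds for some $u\in\mathcal N$ is at most $\eps^{m/4}\le e^{-\mu}$. This proves \eqref{eq:claim}.

We apply \eqref{eq:claim} to each term of $V_{I,\mu}$, conditionally on the other term, which we regard as part of $R$. This only replaces $K$ by $K+1$. With probability at least $1-2e^{-\mu}$, the potential $R+V_{I,\mu}$ is then neither $1$-bad nor $2$-bad. For such a potential, take data with $\|\psi(t_0)\|+\|\varphi(t_3)\|=1$. If $\cJ_2\le\delta_2$, then $\cJ_1\le\delta_1$, and hence $\cJ_0\le\delta_0$. Otherwise $\cJ_0+\cJ_1\le C\le C\cJ_2/\delta_2$. In both cases \eqref{eq:key} holds.
\end{proof}

\section{Null controllability of the linear system}\label{sec:null}

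From now on, constants may depend on the potential.

\subsection{Observability inequality}

Since $\beta>1/\gamma$, we can fix an integer $n\ge2$ with $n/\gamma+1<\beta(n-1)$. Put
\[
T_k:=k^{-n/\gamma},\qquad I_k:=(T_{k+1},T_k),\qquad\mu_k:=(k+1)^n-k^n .
\]
Then $\rho(T_k)=e^{k^n}$ and $\Lambda_5(\mu_k)=o(k^n)$. There is $k_0$ such that $(I_k,\mu_k)$ satisfies \eqref{eq:window} for all $k\ge k_0$. We define $\cR$ as the set of $R\in L^\infty(Q)$ with the following property: for all but finitely many $k$, every solution of \eqref{eq:adjoint} on $I_k$ with potential $R$ satisfies \eqref{eq:key} with $\mu=\mu_k$.

\begin{proposition}\label{prop:prevalent}
The set $\cR$ is prevalent, with a random potential $V$ as described in Theorem \ref{thm:main}.
\end{proposition}

\begin{proof}
For each $k$, condition \eqref{eq:key} is closed in $R$, so $\cR$ is a Borel set. Let $V:=\sum_{k\ge k_0}V_{I_k,\mu_k}$, with independent terms. For each $j$,
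\[
\|V_{I,\mu}\|_{C^j(\overline Q)}\le C_j\big(\eps_1\ell_1^{-j}+\eps_2\ell_2^{-j}\big)\le C_j'e^{-\mu}.
\]
So $V$ is a continuous function of its coefficients, from $[-1,1]^{\mathbb N}$ into $C^\infty(\overline Q)$. Its range is compact, and lies in any given neighbourhood of $0$ if $k_0$ is large. On $I_k$ we have $V=V_{I_k,\mu_k}$. Since $\sum_ke^{-\mu_k}<\infty$, Theorem \ref{thm:window} and the Borel--Cantelli lemma give $\PP(R+V\in\cR)=1$ for every $R\in L^\infty(Q)$.
\end{proof}

\begin{proposition}\label{prop:obs}
Let $R\in\cR$ and $0<\vartheta<1$. Every solution of \eqref{eq:adjoint} on $(0,T)$ with $\psi(0)\in\LL$ and $\varphi(T)=0$ satisfies
\begin{equation}\label{eq:obs}
\int_0^T\rho^{-2}\big(\|\psi\|_{\HH^1}^2+\|\varphi\|_{\HH^1}^2\big)dt\le C\int_0^T\rho^{-2\vartheta}|\ip\varphi b|^2dt .
\end{equation}
\end{proposition}

\begin{proof}
Let $\cJ^2$ be the integral on the right, let $E_k:=\|\psi(T_k)\|$, and fix $\vartheta'\in(\vartheta,1)$. By \eqref{eq:positive}, $\|\varphi(T_k)\|\le CE_{k+1}$. So \eqref{eq:key} gives, for all $k$ beyond some $k_1$,
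\begin{equation}\label{eq:recursion}
E_k\le e^{4\Lambda_5(\mu_k)}\|\ip\varphi b\|_{L^2(I_k)}+e^{-\vartheta'\mu_k}E_{k+1}.
\end{equation}
Since $\rho\le e^{(k+1)^n}$ on $I_k$, it follows that
\[
e^{-\vartheta'k^n}E_k-e^{-\vartheta'(k+1)^n}E_{k+1}\le\exp\big(-\vartheta'k^n+\vartheta(k+1)^n+4\Lambda_5(\mu_k)\big)\cJ .
\]
The right-hand side is summable in $k$, and the sequence $E_k$ is bounded. Summing from $k$ to infinity gives $E_k\le Ce^{\vartheta'k^n}\cJ$ for $k\ge k_1$. By \eqref{eq:positive}, the left-hand side of \eqref{eq:obs} is at most
\[
CE_{k_1}^2+C\sum_{k\ge k_1}e^{-2k^n}E_{k+1}^2\le C\cJ^2 .\qedhere
\]
\end{proof}

\subsection{Null controllability}

Let $\mathcal Y$ be the Hilbert space of pairs $F=(F^0,F^1)$ such that $\rho F^0\in L^2(0,T;\LL)$ and $\rho F^1\in L^2(0,T;\HH^{-1})$.

\begin{proposition}\label{prop:control}
Let $R\in\cR$ and $0<\vartheta_0<1$. There is a linear map $F\mapsto v$, defined on $\mathcal Y$, such that the solution of \eqref{eq:linear} satisfies $z(0)=0$ and
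\[
\|v\|_{L^2(0,T)}+\|\rho^{\vartheta_0}y\|_\EE+\|z\|_\WW\le C\|F\|_{\mathcal Y}.
\]
\end{proposition}

\begin{proof}
Fix $\vartheta\in(\vartheta_0,1)$. The functions $\rho^{-\vartheta}\ip\varphi b$, with $(\psi,\varphi)$ as in Proposition \ref{prop:obs}, form a subspace of $L^2(0,T)$. By \eqref{eq:obs}, the linear form
\[
\rho^{-\vartheta}\ip\varphi b\longmapsto-\int_0^T\big(\ip{F^0}\varphi+\ip{F^1}\psi\big)dt
\]
is well defined on this subspace and has norm at most $C\|F\|_{\mathcal Y}$. Let $w$ be its Riesz representative in the closure of the subspace, and put $v:=\rho^{-\vartheta}w$. Then \eqref{eq:duality} gives $z(0)=0$, and \eqref{eq:energy} bounds $z$.

Since $\rho$ is decreasing, \eqref{eq:energy} on $(0,t)$ gives $\|y(t)\|\le C\rho(t)^{-\vartheta}\|F\|_{\mathcal Y}$. Hence $\rho^{\vartheta_0}y$ tends to $0$ as $t\to0$. Moreover,
\[
L(\rho^{\vartheta_0}y)=\rho^{\vartheta_0}(F^0+vb)+(\rho^{\vartheta_0})'y
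\]
has norm at most $C\|F\|_{\mathcal Y}$ in $L^2(0,T;\LL)$. We conclude by \eqref{eq:maxreg}.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The assertions on $\cR$ and $V$ follow from Proposition \ref{prop:prevalent}. Part (a) follows from Proposition \ref{prop:control} with $F=(f,0)$ and from Proposition \ref{prop:reduction}.

For (b), take $\vartheta_0:=1/(\min\{p,q\}-1)<1$. For $F\in\mathcal Y$, let $(v,y,z)$ be given by Proposition \ref{prop:control}, and put $\mathcal F(F):=(g(y),g'(y)z)$. Let $(\tilde y,\tilde z)$ correspond to a second element $\tilde F$, and write $w:=\rho^{\vartheta_0}y$ and $\tilde w:=\rho^{\vartheta_0}\tilde y$. Since $\rho\ge1$ and $(p-1)\vartheta_0\ge1$, we have in the bulk
\begin{align*}
\rho|g(y)-g(\tilde y)|&\le C(|w|+|\tilde w|)^{p-1}|w-\tilde w|,\\
\rho|g'(y)z-g'(\tilde y)\tilde z|&\le C(|w|+|\tilde w|)^{p-2}|w-\tilde w|\,|z|+C|\tilde w|^{p-1}|z-\tilde z| .
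\end{align*}
The same inequalities hold on $\Sigma$ with $q$ in place of $p$.

We estimate the first line in $L^2(Q)$, using the $L^{2p}(Q)$ norms of $w$ and $\tilde w$. We estimate the second in $L^2(0,T;L^{(p+1)/p}(\Omega))$, using the $L^\infty(0,T;L^{p+1})$ norms of $w,\tilde w$ and the $L^2(0,T;L^{p+1})$ norms of $z,\tilde z$. The boundary terms are treated in the same way. By \eqref{eq:embed} and the dual embedding into $\HH^{-1}$,
\[
\|\mathcal F(F)-\mathcal F(\tilde F)\|_{\mathcal Y}\le Cr\|F-\tilde F\|_{\mathcal Y}\qquad\text{whenever }\|F\|_{\mathcal Y},\|\tilde F\|_{\mathcal Y}\le r\le1 .
\]
Also $\mathcal F(0)=0$. If $r:=2\|\rho f\|_{L^2(0,T;\LL)}$ is small enough, the map $F\mapsto(f,0)-\mathcal F(F)$ is therefore a contraction of the closed ball of radius $r$. At its fixed point, $(y,z)$ solves \eqref{eq:optimality}, with $z(0)=0$ and $\|v\|_{L^2(0,T)}\le Cr$. By Proposition \ref{prop:reduction}, $v$ insensitizes $\Phi$.
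\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Choose $\cO=\Omega$ and any $\gamma>1$. Repeat the proof of Proposition \ref{prop:prevalent} with the reflected intervals $T-I_k$. For almost every $R$, inequality \eqref{eq:key} then holds on $T-I_k$ for all large $k$.

Apply it to $(0,\varphi)$, where $L^*\varphi=0$ and $\varphi(T)\in\LL$. Proposition \ref{prop:classical} gives $\|\varphi(t_0)\|\le e^{C/h}\|\varphi\|_{L^2(\omega\times I')}$, and $1/h\le\mu^\beta=o(\mu)$. So for large $k$ the numbers $E_k:=\|\varphi(T-T_k)\|$ satisfy \eqref{eq:recursion}, with $\vartheta'=1/2$ and with $T-I_k$ in place of $I_k$. The same summation yields
\[
\|\varphi(0)\|\le C\|\ip\varphi b\|_{L^2(0,T)}.
\]
By duality, this is equivalent to null controllability.
\end{proof}

\section{Further comments}\label{sec:comments}

In this section we consider the linear case.

\subsection{On the exceptional potentials}

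The words ``almost every'' cannot be removed, even if distributed controls are allowed.

\begin{proposition}
Let $\Omega$ be the unit ball, let $\cO'=\emptyset$, and let $\cG$ be arbitrary. There are a concentric ball $\cO\Subset\Omega$, a constant $R=R_\Gamma$ and a source $f\in C_c^\infty(Q)\times\{0\}$ with the following property. No element of $L^2(0,T;\LL)$ that vanishes on $\cO\times(0,T)$ insensitizes $\Phi$ when used in place of $vb$.
\end{proposition}

\begin{proof}
The radial eigenfunctions of $A$ with eigenvalue $k^2>0$ are multiples of $|x|^{1-d/2}J_{d/2-1}(k|x|)$, and such eigenvalues are unbounded. Take one of them, $e$, with $k$ so large that $\nabla e=0$ on a sphere $\{|x|=r\}$ with $0<r<1$. Let $e_0$ be the value of $e$ on this sphere. Put $\cO:=B(0,r)$, $\lambda:=k^2/2$ and $R=R_\Gamma:=-\lambda$.

The function $w:=\one_\cO(e-e_0)$ is a nonzero element of $\HH^2$, and $(A-\lambda)w=\lambda\one_\cO(e+e_0)$. Define
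\[
\psi:=\exp(\lambda(T-t))\,e-\exp(-\lambda(T-t))\,e_0,\qquad\varphi:=\lambda^{-1}\sinh(\lambda(T-t))\,w .
\]
Then $L\psi=0$, $L^*\varphi=\one_\cO\psi$ and $\varphi(T)=0$. Since $\psi$ is radial, $\cB\psi=\one_\cO\psi$. As $\varphi$ vanishes outside $\cO$, identity \eqref{eq:duality} gives $\ip{z(0)}{\psi(0)}=\iint_Qf\varphi$ for every admissible control. We choose $f$ so that this integral is not zero.
\end{proof}

\subsection{On the decay of the source}

The threshold $\gamma_0=1$ cannot be lowered.

\begin{proposition}
Suppose that $b=0$ on a ball $D\Subset\cO$, and let $\rho(t)=\exp(t^{-\gamma})$ with $0<\gamma<1$. For all bounded potentials there is a source $f$ with $\rho f\in L^2(0,T;\LL)$ for which no $v\in L^2(0,T)$ insensitizes $\Phi$.
\end{proposition}

\begin{proof}
Suppose the contrary. By \eqref{eq:duality} and the standard range inclusion lemma, all solutions of \eqref{eq:adjoint} with $\varphi(T)=0$ satisfy
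\begin{equation}\label{eq:false}
\|\rho^{-1}\varphi\|_{L^2(0,T;\LL)}\le C\|\ip\varphi b\|_{L^2(0,T)}.
\end{equation}
Construct $X_\mu$ from the set $\cO$, with bumps supported in a ball $D_0\Subset D$. Since $\dim X_\mu\ge c\mu^d$, Lemma \ref{lem:entropy} provides $\psi(0)\in X_\mu$ of norm $1$ such that $\|\psi(1/\mu)\|\le Ce^{-c\mu}$. By \eqref{eq:positive}, $\|\psi(t)\|+\|\varphi(t)\|\le Ce^{-c\mu}$ for $t\ge1/\mu$.

Let $\zeta$ be smooth, with $0\le\zeta\le1$, $\zeta=0$ on $D_0$ and $\zeta=1$ outside $D$. For $s\ge1$, test the two equations with $e^{2s\zeta}\psi$ and $e^{2s\zeta}\varphi$. Gronwall's lemma gives
\[
\|e^{s\zeta}\psi(t)\|+\|e^{s\zeta}\varphi(t)\|\le Cs^2e^{Cs^2/\mu}(1+e^{s-c\mu})\qquad(0\le t\le1/\mu).
\]
Take for $s$ a small multiple of $\mu$. We find $c_1>0$ such that, at all times, the parts of $\psi$ and $\varphi$ outside $D$ have $\LL$ norm at most $Ce^{-c_1\mu}$. So the right-hand side of \eqref{eq:false} is at most $Ce^{-c_1\mu}$.

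Fix a small $\eta>0$ and let $\mu$ be large. By \eqref{eq:X2} and the previous bound, $\|\psi(t)\|_{L^2(D)}\ge ce^{-C\eta\mu}$ for $t\le3\eta/\mu$. Then \eqref{eq:positive} gives $\|\varphi(t)\|\ge c\eta\mu^{-1}e^{-C\eta\mu}$ for $\eta/\mu\le t\le2\eta/\mu$. On this interval $\rho=e^{o(\mu)}$, because $\gamma<1$. So the left-hand side of \eqref{eq:false} is at least $e^{-C\eta\mu-o(\mu)}$. This is a contradiction if $C\eta<c_1$.
\end{proof}

\subsection{Questions left open}

We do not know whether Theorem \ref{thm:main} holds with the weight $e^{M/t}$ of \cite{dT,SCM}. Our proof loses logarithmic factors, starting with the one in Lemma \ref{lem:product}. We also do not know whether the exponent $1+2/d$ is needed when only the tangential gradient is observed. Finally, our argument uses the dependence of the potential on time in an essential way. It does not decide whether a distributed control, disjoint from the observation sets, suffices for almost every time-independent potential.

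\end{document}
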